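\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}

\newcommand{\m}{\mathcal}
\newcommand{\vc}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Nearly Tight Outer Bound for the Zero-Error Binary Adder Channel with One Linear Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error coding for the two-user binary adder channel when one codebook is linear and the other is arbitrary. For such pairs we prove an outer bound that lies within $0.021$ bit of an achievable region. Their sum-rate is below $1.312$, which is less than the sum-rate of known nonlinear pairs, so imposing linearity on a single user strictly reduces the zero-error sum-capacity. If the rate of the arbitrary codebook tends to $1$, the limiting rate of the linear one is below $0.274$, while $1/4$ is achievable. This last bound also holds for nonlinear codebooks whose modulo-two doubling is subexponential. The main tool is an estimate for the average rank of a coset, obtained by comparing a noisy channel with feedback to an erasure channel.
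\end{abstract}

\section{Introduction}\label{sec:intro}

The two users of the binary adder channel select words $\vc{x}\in\m{C}_1$ and $\vc{y}\in\m{C}_2$ from codebooks $\m{C}_1,\m{C}_2\subseteq\{0,1\}^n$, and the receiver sees the integer vector $\vc{x}+\vc{y}$. As in~\cite{os}, we call $(\m{C}_1,\m{C}_2)$ a \emph{zero-error codebook pair} if these $|\m{C}_1||\m{C}_2|$ sums are distinct. The rates of the pair are $R_i=\frac1n\log|\m{C}_i|$. Throughout, $\log$ is to base $2$, $h$ is the binary entropy function, and $\oplus$ is addition modulo two.

Entropy considerations give $R_1+R_2\le\frac32$~\cite{lind}, and hence $R_2\le\frac12$ at the corner $R_1\to1$. Urbanke and Li~\cite{ul} lowered the corner value to $0.49216$. Ordentlich and Shayevitz~\cite[Theorem~1]{os} used the VC-dimension to derive an outer bound whose corner value is just below $0.48$. Austrin, Kaski, Koivisto and Nederlof~\cite{akkn} then proved $R_2\le0.4228+\sqrt{1-R_1}$, and further refinements appear in~\cite{ops,yac}. The bound on the sum-rate was recently reduced to about $1.4884$ by Zhang~\cite{zhang} and to $1.4801$ by Yu~\cite{yu}. The constructions are far from these values. The sum-rate $\frac12\log6\approx1.2925$ of~\cite{lind} has been raised to $1.3178$~\cite{mo} and to $1.3186$~\cite{yu}. At the corner, Kasami, Lin, Wei and Yamamura~\cite{klwy} attain $R_2=\frac14$, and Wiman~\cite{wiman} attains $0.2563$.

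We sharpen the outer bound of~\cite{os} for pairs in which $\m{C}_2$ is a linear code, with no assumption on $\m{C}_1$. This class has long been a source of constructions~\cite{khach,klwy,gw}. The strongest earlier outer bound for it that we know of is Weldon's inequality for systematic codes~\cite{weldon},
\begin{align}\label{eq:weldon}
R_1\le(1-R_2)\log3,
\end{align}
which is also the point of departure of~\cite{os}. It gives $R_2<0.3691$ at the corner, and $R_1+R_2<1.3691$. The theorem below, which holds at every blocklength, removes about three quarters of the gap between each of these values and the corresponding linear construction.

\begin{theorem}\label{thm:main}
Let $(\m{C}_1,\m{C}_2)$ be a zero-error codebook pair in which $\m{C}_2$ is a linear code or a coset of one. Then
\begin{align}\label{eq:line}
R_1+1.09\,R_2\le1.34 .
\end{align}
If in addition $R_1\ge\frac{15}{16}$, then
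\begin{align}\label{eq:curve}
R_2\le0.274+\tfrac12\sqrt{1-R_1}.
\end{align}
\end{theorem}

Adding $0.09R_1\le0.09$ to~\eqref{eq:line} gives $R_1+R_2\le1.43/1.09$. This is less than the sum-rate achieved in~\cite{mo}.

\begin{corollary}\label{cor:sep}
A zero-error codebook pair in which either codebook is linear has $R_1+R_2<1.312$. Such pairs are therefore bounded away from the zero-error sum-capacity.
\end{corollary}

At the corner, linearity can be relaxed to a combinatorial condition. Let $\m{C}\oplus\m{C}$ denote the set of modulo-two sums of two words of $\m{C}$.

\begin{theorem}\label{thm:doubling}
Suppose that a sequence of zero-error codebook pairs, with $n\to\infty$, satisfies $R_1\to1$ and $|\m{C}_2\oplus\m{C}_2|\le2^{o(n)}|\m{C}_2|$. Then $\limsup R_2<0.274$.
\end{theorem}

In Section~\ref{sec:disc} we show that Theorem~\ref{thm:main} and~\eqref{eq:weldon} determine, to within $0.021$, the largest $R_1$ compatible with a linear $\m{C}_2$ of any given rate. Both theorems need their assumption on $\m{C}_2$, and we obtain no new bound for unrestricted pairs.

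\section{Proofs of Theorems \ref{thm:main} and \ref{thm:doubling}}

Complementing the same coordinate in both codebooks replaces that coordinate $z$ of every sum by $2-z$, and so preserves the zero-error property. A coset can thus be turned into a linear code. From here on $\m{C}\subseteq\{0,1\}^n$ is a linear code of dimension $k$. We permute the coordinates so that the first $k$ of them form an information set. We write $\vc{U}$ for a uniform vector in $\{0,1\}^n$, $\vc{1}$ for the all-ones vector, and $[n]=\{1,\ldots,n\}$.

\subsection{Motivation}

For $F\subseteq[n]$, let $\rk(F)$ be the dimension of the projection of $\m{C}$ on $F$. Define the \emph{coset rank} of $\vc{x}\in\{0,1\}^n$ by
\begin{align*}
\psi(\vc{x})\triangleq\min_{\vc{c}\in\m{C}}\rk\big(\supp(\vc{x}\oplus\vc{c})\big).
\end{align*}
This function is constant on cosets of $\m{C}$ and takes values in $[0,k]$. It changes by at most $1$ when one coordinate of $\vc{x}$ is flipped.

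The following lemma bounds $\m{C}_1$ one coset at a time. It is a clique-covering bound for the coset graphs studied in~\cite{klwy,gw}.

\begin{lemma}\label{lem:coset}
Let $(\m{C}_1,\m{B})$ be a zero-error codebook pair with $\m{B}\subseteq\m{C}$. For every $\vc{e}\in\{0,1\}^n$,
\begin{align}\label{eq:clique}
\big|\{\vc{b}\in\m{B}:\vc{1}\oplus\vc{e}\oplus\vc{b}\in\m{C}_1\}\big|\le2^{\rk(\supp\vc{e})}.
\end{align}
If $\m{B}=\m{C}$, then for every $0\le\lambda\le1$,
\begin{align}\label{eq:moment}
|\m{C}_1|\le2^{n-\lambda k}\;\E\,2^{\lambda\psi(\vc{U})}.
\end{align}
\end{lemma}

\begin{pf}
The integer sum of $\vc{1}\oplus\vc{e}\oplus\vc{b}$ and $\vc{b}$ equals $2b_i$ at each $i\in\supp\vc{e}$, and equals $1$ elsewhere. It is thus determined by the projection of $\vc{b}$ on $\supp\vc{e}$. The words counted in~\eqref{eq:clique} give distinct sums, so their projections are distinct. This proves~\eqref{eq:clique}.

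Now let $\m{B}=\m{C}$, and choose from each coset a vector $\vc{e}$ with $\rk(\supp\vc{e})=\psi(\vc{e})$. The $2^{n-k}$ sets $\vc{1}\oplus\vc{e}\oplus\m{C}$ partition $\{0,1\}^n$, so~\eqref{eq:clique} gives $|\m{C}_1|\le2^{n-k}\E\,2^{\psi(\vc{U})}$. Finally, $\psi\le(1-\lambda)k+\lambda\psi$.
\end{pf}

One way to bound $\psi(\vc{U})$ is to take the codeword that agrees with $\vc{U}$ on the information set. Each remaining coordinate then disagrees independently with probability $\frac12$. Hence $\E\,2^{\psi(\vc{U})}\le(3/2)^{n-k}$, and~\eqref{eq:moment} with $\lambda=1$ returns~\eqref{eq:weldon}.

This choice is wasteful in two ways. It spends all the freedom in the codeword on the first $k$ coordinates. It also charges for every later disagreement, although a disagreement adds no rank when its coordinate is determined by the other disagreeing coordinates. We shall instead allow disagreements at rate $\frac14$ on the information set, and show that they pay for many of the later ones.

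\subsection{The Average Coset Rank}

Our main estimate concerns linear codes only, and makes no reference to the adder channel. It is proved in Section~\ref{sec:rank}.

\begin{lemma}\label{lem:rank}
Every binary linear code of length $n$ and dimension $k$ satisfies
\begin{align}
\E\,\psi(\vc{U})&\le\tfrac14k+0.283\,(n-k),\label{eq:mean}\\
\log\E\,2^{\psi(\vc{U})}&\le\tfrac14k+0.34\,(n-k).\label{eq:exp}
\end{align}
\end{lemma}

\begin{remark}
For $\m{C}=\{00,11\}$ the left-hand sides are $\frac12$ and $\log\frac32$. If the coefficient of $k$ is kept at $\frac14$, the constants $0.283$ and $0.34$ therefore cannot be taken below $0.25$ and $0.3349$, respectively.
\end{remark}

\subsection{Noisy Observations with Feedback Versus Erasures}

The tool behind Lemma~\ref{lem:rank} is a comparison between noise and erasures. Such comparisons are due to Samorodnitsky~\cite{sam} and to Polyanskiy and Wu~\cite{pw}; see~\cite{mp} for their $\chi^2$ form and~\cite{pb} for their use in smoothing codes. We need a version in which the channel depends on its past outputs. We prove it by the coordinate-replacement argument of~\cite{pw}.

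Let $0<s<1$. Call a binary-input, binary-output channel with crossover probabilities $\alpha$ and $\beta$ \emph{$s$-weak} if
\begin{align}\label{eq:weak}
N_s(\alpha,\beta)\triangleq\frac{(1-\alpha-\beta)^2}{s}+\frac{(\alpha-\beta)^2}{1-s}\le1 .
\end{align}
The condition is symmetric in $\alpha$ and $\beta$. The binary symmetric channel with crossover probability $\frac14$ is $\frac14$-weak.

\begin{proposition}\label{prop:weak}
Let $X$ be the output of an $s$-weak channel with input $Y$. For every law of $Y$ and every real function $f$,
\begin{align*}
\Var\big(\E[f(Y)\mid X]\big)\le s\Var f(Y).
\end{align*}
\end{proposition}

\begin{pf}
Relabel both alphabets as $\{\pm1\}$. Then $f$ is affine, so it suffices to treat $f(y)=y$. We have $\E[X\mid Y]=\rho Y+b$, where $\rho=1-\alpha-\beta$ and $|b|=|\alpha-\beta|$. Put $\mu=\E Y$. The Cauchy--Schwarz inequality and~\eqref{eq:weak} give
\begin{align*}
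(\rho\mu+b)^2\le\frac{\rho^2\mu^2}{s}+\frac{b^2}{1-s}\le1-\frac{\rho^2(1-\mu^2)}{s},
\end{align*}
that is, $\rho^2\Var Y\le s\Var X$. There is nothing to prove if $X$ is constant. Otherwise, since $X$ is binary,
\begin{align*}
\Var\big(\E[Y\mid X]\big)=\frac{\Cov(X,Y)^2}{\Var X}=\frac{\rho^2(\Var Y)^2}{\Var X},
\end{align*}
which is at most $s\Var Y$.
\end{pf}

Write $X^{j}=(X_1,\ldots,X_j)$.

\begin{lemma}\label{lem:erasure}
Let $\vc{Y}$ be uniform on $\m{C}$, and fix $s_1,\ldots,s_n\in(0,1)$. Suppose that, given $(\vc{Y},X^{j-1})$, the bit $X_j$ is obtained by passing $Y_j$ through an $s_j$-weak channel that depends only on $j$ and $X^{j-1}$. Put $p_i=\Pr(Y_i=1\mid X^{i-1})$. If a random set $S\subseteq[n]$ contains each $j$ independently with probability $s_j$, then
\begin{align*}
\E\,\rk(S)\le\sum_{i=1}^n4s_i\,\E\big[p_i(1-p_i)\big].
\end{align*}
\end{lemma}

\begin{pf}
The left-hand side depends only on the law of $S$, so we may take $S$ independent of $(X^n,\vc{Y})$. Let $Z_j$ equal $Y_j$ for $j\in S$, and an erasure symbol otherwise. Fix $i$ and put $V=(-1)^{Y_i}$.

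For $j<i$, condition on $\Omega=(X^{j-1},Z_{j+1},\ldots,Z_{i-1})$. The $j$th channel is then fixed, and $X_j$ depends on $\vc{Y}$ only through $Y_j$. With $f(Y_j)=\E[V\mid\Omega,Y_j]$ we therefore have $\E[V\mid\Omega,X_j]=\E[f(Y_j)\mid\Omega,X_j]$. By Proposition~\ref{prop:weak},
\begin{align*}
\Var\big(\E[V\mid\Omega,X_j]\,\big|\,\Omega\big)&\le s_j\Var\big(f(Y_j)\,\big|\,\Omega\big)\\
&=\Var\big(\E[V\mid\Omega,Z_j]\,\big|\,\Omega\big).
\end{align*}
Both estimates of $V$ have conditional mean $\E[V\mid\Omega]$. Replacing $X_j$ by $Z_j$ thus cannot decrease the second moment of the estimate. Doing so for $j=i-1,\ldots,1$ in turn yields
\begin{align}\label{eq:hybrid}
\E\big[(1-2p_i)^2\big]\le\E\big[\E[V\mid Z^{i-1}]^2\big].
\end{align}

Let $\m{I}_i$ be the event that adding $i$ to $S\cap[i-1]$ increases its rank. Since $\m{C}$ is linear, $\E[V\mid Z^{i-1}]$ is $0$ on $\m{I}_i$ and is $\pm1$ otherwise. Hence~\eqref{eq:hybrid} says that $\Pr(\m{I}_i)\le4\E[p_i(1-p_i)]$. The claim follows from $\E\,\rk(S)=\sum_is_i\Pr(\m{I}_i)$.
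\end{pf}

\subsection{Completing the Proofs}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Take $\m{C}=\m{C}_2$, so that $k=nR_2$. Inequality~\eqref{eq:moment} with $\lambda=1$, together with~\eqref{eq:exp}, gives
\begin{align*}
R_1\le1-R_2+\tfrac14R_2+0.34(1-R_2),
\end{align*}
which is~\eqref{eq:line}.

We turn to~\eqref{eq:curve}. Each coset has exactly one member that vanishes on the information set. Thus $\psi(\vc{U})$ is distributed as a function of $n-k$ independent bits, each of which can change its value by at most $1$. For such a function $\phi$, the bounded differences inequality~\cite{mcd} states that $\ln\E e^{\theta\phi}\le\theta\,\E\phi+\theta^2(n-k)/8$ for all real $\theta$. Take $\theta=\lambda\ln2$ and apply~\eqref{eq:moment} and~\eqref{eq:mean}. For all $0\le\lambda\le1$ we obtain
\begin{align*}
1-R_1\ge\lambda(1.033R_2-0.283)-\lambda^2(1-R_2)\frac{\ln2}{8}.
\end{align*}
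We may assume that $y\triangleq R_2-0.274$ is positive. Since $1.033\cdot0.274>0.283$ and $0.726\cdot\frac{\ln2}{8}<0.063$,
\begin{align*}
1-R_1\ge1.033\,\lambda y-0.063\,\lambda^2 .
\end{align*}
If $y>\frac18$, then $\lambda=1$ gives $1-R_1>0.066$, which contradicts $R_1\ge\frac{15}{16}$. So $\lambda=8y$ is allowed, and it gives $1-R_1\ge4y^2$.
\end{pf}

For Theorem~\ref{thm:doubling} we use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{ggmt}. It states that a nonempty $\m{A}\subseteq\{0,1\}^n$ with $|\m{A}\oplus\m{A}|\le K|\m{A}|$ is covered by at most $2K^{12}$ cosets of a linear code of size at most $|\m{A}|$.

\begin{pf}[Proof of Theorem \ref{thm:doubling}]
Apply this theorem to $\m{C}_2$, and let $\m{B}$ be the largest intersection of $\m{C}_2$ with one of the cosets. After complementing coordinates in both codebooks, $\m{B}$ lies in a linear code $\m{C}$ of dimension $k$. Both $k$ and $\log|\m{B}|$ equal $nR_2-o(n)$.

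Put $\bar\psi=\E\,\psi(\vc{U})$. From each coset of $\m{C}$ on which $\psi\le\bar\psi+1$, choose a vector $\vc{e}$ with $\rk(\supp\vc{e})=\psi(\vc{e})$, and let $\m{E}$ be the set of these vectors. Markov's inequality gives $|\m{E}|\ge2^{n-k}/(n+1)$. The words $\vc{1}\oplus\vc{e}\oplus\vc{b}$ with $(\vc{e},\vc{b})\in\m{E}\times\m{B}$ are distinct, so there are $2^{n-o(n)}$ of them.

Fix $0<\delta<\frac12$. The Hamming distance from $\vc{U}$ to $\m{C}_1$ is zero with probability $2^{-o(n)}$. By the bounded differences inequality its mean is $o(n)$, and for large $n$ it exceeds $\delta n$ with probability at most $e^{-\delta^2n}$. So for large $n$, at least half of the pairs $(\vc{e},\vc{b})$ admit a vector $\vc{u}$ of weight at most $\delta n$ with $\vc{1}\oplus\vc{e}\oplus\vc{u}\oplus\vc{b}\in\m{C}_1$.

There are at most $2^{nh(\delta)}$ such vectors $\vc{u}$. Some fixed $(\vc{e},\vc{u})$ therefore serves at least $|\m{B}|2^{-nh(\delta)-1}$ words $\vc{b}$. Applying~\eqref{eq:clique} to $\vc{e}\oplus\vc{u}$ gives
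\begin{align*}
\log|\m{B}|-nh(\delta)-1\le\bar\psi+1+\delta n .
\end{align*}
By~\eqref{eq:mean}, it follows that $1.033R_2\le0.283+h(\delta)+\delta+o(1)$. Let $n\to\infty$ and then $\delta\to0$, and note that $0.283/1.033<0.274$.
\end{pf}

\section{Proof of Lemma \ref{lem:rank}}\label{sec:rank}

We prove both inequalities at once, using an index $t\in\{0,1\}$. For~\eqref{eq:mean} let $t=0$ and $s=0.283$. For~\eqref{eq:exp} let $t=1$ and $s=0.34$. Define
\begin{align*}
M_0(a,b)=\frac{a+b}{2},\qquad M_1(a,b)=\log\frac{2^a+2^b}{2},
\end{align*}
and put $G_t(d)=M_t(0,d)$, which is convex in $d$. Starting from $g_n=\psi$, define $g_{i-1}:\{0,1\}^{i-1}\to\mathbb{R}$ by
\begin{align*}
g_{i-1}(\vc{x})=M_t\big(g_i(\vc{x},0),\,g_i(\vc{x},1)\big).
\end{align*}
The number $g_0$ is the left-hand side of the inequality to be proved, so our aim is to show that $g_0\le\frac14k+s(n-k)$.

We need two properties of these functions. First, $M_t$ is monotone and commutes with the addition of constants. Hence every $g_i$, like $\psi$, changes by at most $1$ when one coordinate is flipped. Second, the words that start with any given $k$ bits meet each coset of $\m{C}$ exactly once. Hence $g_k$ is constant, and equal to $g_0$.

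We shall pass a random codeword through a channel with feedback that steers its output toward large values of $\psi$. The channel at each step is supplied by the next proposition. For $0\le d\le1$ and crossover probabilities $\alpha,\beta$, put
\begin{align}
A&=\alpha-s+G_t(d)-\alpha d,\nonumber\\
B&=5s-\alpha-(1-\alpha-\beta)d,\label{eq:AB}\\
\Lambda(d)&=A+B^2/(16s).\nonumber
\end{align}

\begin{proposition}\label{prop:table}
For $(t,s)=(0,0.283)$ and for $(t,s)=(1,0.34)$, and for every $d\in[0,1]$, there are $\alpha=\alpha(d)$ and $\beta=\beta(d)$ with
\begin{align*}
0\le\beta\le s\le\alpha\le1,\quad N_s(\alpha,\beta)\le1,\quad\Lambda(d)\le s .
\end{align*}
\end{proposition}

\begin{pf}
On each interval $[d_-,d_+]$ of Table~\ref{tab}, use the pair $(\alpha,\beta)$ listed there. For fixed $\alpha$ and $\beta$, $A$ is convex in $d$ and $B$ is affine in $d$. So $\Lambda$ is convex, and it suffices to check the two endpoints. The table records these checks. At $d=0$ we have $\alpha=s$, so $A=0$, $B=4s$, and $\Lambda(0)=s$ exactly. The only irrational numbers involved are $G_1(0.8)<0.45476$, $G_1(0.9)<0.51908$ and $G_1(1)<0.58497$.
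\end{pf}

\begin{table}[t]
\centering
\caption{The channels of Proposition~\ref{prop:table}. Entries in the last three columns are rounded up.}\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{ccccc|ccc}
\hline
$t$&$s$&$[d_-,d_+]$&$\alpha$&$\beta$&$N_s$&$\Lambda(d_-)$&$\Lambda(d_+)$\\
\hline
0&0.283&$[0,0.75]$&0.283&0.190&0.9935&0.2830&0.2827\\
0&0.283&$[0.75,1]$&0.365&0.125&0.9995&0.2817&0.2814\\
\hline
1&0.34&$[0,0.8]$&0.340&0.110&0.9699&0.3400&0.3384\\
1&0.34&$[0.8,0.9]$&0.500&0.027&0.9971&0.3389&0.3393\\
1&0.34&$[0.9,1]$&0.540&0.016&0.9959&0.3394&0.3393\\
\hline
\end{tabular}
\end{table}

We now build the output one coordinate at a time, in the manner of Marton's coupling~\cite{marton}. Let $\vc{Y}$ be uniform on $\m{C}$, and let $T_1,\ldots,T_n$ be uniform on $[0,1]$, all independent. Define $X_i\in\{0,1\}$ by the rule that $X_i\ne Y_i$ if and only if $T_i\le\pi_i$, where $\pi_i$ is chosen as follows.

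For $i\le k$, let $\pi_i=\frac14$. For $i>k$, let $w_i\in\{0,1\}$ maximize $g_i(X^{i-1},\cdot)$, with $w_i=0$ in case of a tie, and let
\begin{align*}
d_i=g_i(X^{i-1},w_i)-g_i(X^{i-1},1-w_i)\in[0,1].
\end{align*}
Put $\alpha_i=\alpha(d_i)$ and $\beta_i=\beta(d_i)$, and set
\begin{align*}
\pi_i=\begin{cases}\alpha_i&\text{if }Y_i\ne w_i,\\ \beta_i&\text{if }Y_i=w_i.\end{cases}
\end{align*}
Write $q_i=\Pr(Y_i=w_i\mid X^{i-1})$. Note that $w_i$, $d_i$, $\alpha_i$, $\beta_i$ and $q_i$ are functions of $X^{i-1}$, and that $T_i$ is independent of $(\vc{Y},X^{i-1})$.

Let $s_i=\frac14$ for $i\le k$ and $s_i=s$ for $i>k$, and consider the two sets
\begin{align*}
F=\{i:X_i\ne Y_i\},\qquad S=\{i:T_i\le s_i\}.
\end{align*}
Since $\vc{Y}$ is a codeword,
\begin{align}\label{eq:a}
\psi(X^n)\le\rk(F)\le\rk(S)+|F\setminus S|.
\end{align}
The set $S$ contains each $i$ independently with probability $s_i$. The $i$th channel is $s_i$-weak and is determined by $X^{i-1}$. Lemma~\ref{lem:erasure} therefore applies. Each of its first $k$ terms is at most $\frac14$, and for $i>k$ we have $p_i(1-p_i)=q_i(1-q_i)$. Thus
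\begin{align}\label{eq:b}
\E\,\rk(S)\le\frac k4+\sum_{i>k}4s\,\E\big[q_i(1-q_i)\big].
\end{align}
The sets $F$ and $S$ agree on $[k]$. For $i>k$, since $\beta_i\le s\le\alpha_i$, we have $i\in F\setminus S$ exactly when $Y_i\ne w_i$ and $s<T_i\le\alpha_i$. Hence
\begin{align}\label{eq:c}
\E|F\setminus S|=\sum_{i>k}\E\big[(1-q_i)(\alpha_i-s)\big].
\end{align}

It remains to relate $\E\,\psi(X^n)$ to $g_0$. For $i>k$, the definitions give
\begin{align*}
g_{i-1}(X^{i-1})&=g_i(X^{i-1},1-w_i)+G_t(d_i),\\
g_i(X^i)&=g_i(X^{i-1},1-w_i)+d_i\,1_{\{X_i=w_i\}},
\end{align*}
and
\begin{align*}
\Pr(X_i=w_i\mid X^{i-1})=\alpha_i+(1-\alpha_i-\beta_i)q_i .
\end{align*}
Subtract the second identity from the first, take expectations, and sum over $i>k$. Since $g_k\equiv g_0$ and $g_n=\psi$, the sum telescopes to
\begin{align}
g_0-\E\,\psi(X^n)=\sum_{i>k}\E\big[&G_t(d_i)-\alpha_id_i\nonumber\\
&-(1-\alpha_i-\beta_i)d_iq_i\big].\label{eq:d}
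\end{align}

Let $A_i$ and $B_i$ be the quantities in~\eqref{eq:AB} evaluated at $(d_i,\alpha_i,\beta_i)$. Combining~\eqref{eq:a}--\eqref{eq:d} and collecting powers of $q_i$, we get
\begin{align*}
g_0\le\frac k4+\sum_{i>k}\E\big[A_i+B_iq_i-4sq_i^2\big].
\end{align*}
For every real $q$ we have $A_i+B_iq-4sq^2\le A_i+B_i^2/(16s)$, and this is at most $s$ by Proposition~\ref{prop:table}. Therefore $g_0\le\frac14k+s(n-k)$, which proves Lemma~\ref{lem:rank}.

\section{Discussion}\label{sec:disc}

To see how much room is left, we recall a construction in the manner of~\cite{klwy}. Let $n=2m$ and $\frac14\le R\le\frac13$, and put $w=\lfloor2Rm\rfloor$. Any $w$ given columns of a uniformly random binary $(w-1)\times m$ matrix have rank $w-1$ with probability greater than $\frac12$. So there is a linear code $\m{D}$ of length $m$ and dimension $w-1$ whose projection is injective on at least half of the $w$-subsets of $[m]$.

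Let $\m{C}_2=\{(\vc{u},\vc{u}):\vc{u}\in\m{D}\}$, and let $\m{C}_1$ consist of all $(\vc{a},\vc{a}')$ for which $\supp(\vc{a}\oplus\vc{a}')$ is one of these subsets. The two halves of the channel output differ by $\vc{a}-\vc{a}'$. This reveals the subset, and the values of $\vc{a}$ on it. The receiver thus learns $\vc{u}$ on the subset, and hence all of $\vc{u}$. As $m\to\infty$, the rates of this zero-error pair tend to
\begin{align}\label{eq:inner}
(R_1,R_2)=\left(\frac{1+h(2R)}{2},\,R\right).
\end{align}
At $R=\frac13$ the sum-rate is $\frac12\log6$. Concatenation with the pair $(\{00,01,10\},\{00,11\})$ keeps $\m{C}_2$ linear and attains this sum-rate for all $\frac13\le R_2\le\frac12$. Concatenating the latter pair with $(\{0\},\{0,1\})$ attains~\eqref{eq:weldon} for $R_2\ge\frac12$.

With $\m{C}_2$ linear, the optimal $R_1$ is thus known exactly for $R_2\le\frac14$ and for $R_2\ge\frac12$. On $[\frac14,0.32]$, the gap in $R_1$ between~\eqref{eq:curve} and the construction increases with $R_2$, and ends below $0.0202$. On $[0.32,\frac12]$, the gap between~\eqref{eq:line} and the construction decreases with $R_2$, and starts below $0.0199$. The gap is therefore less than $0.021$ throughout. In particular, for linear $\m{C}_2$ the optimal corner value lies in $[0.25,\,0.274]$ and the optimal sum-rate lies in $[1.2924,\,1.312]$. We do not know whether either lower endpoint is exact.

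Linearity was essential in two steps of the argument. In Lemma~\ref{lem:coset}, a single set of coordinates serves an entire coset. In Lemma~\ref{lem:erasure}, partial knowledge of a codeword leaves each other bit either determined or unbiased. For a general codebook, the locations of the steered disagreements can themselves reveal information about the codeword. Extending these bounds to unrestricted pairs would require controlling that information.

\end{document}
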